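# Single-Prover Verification of Smooth Black-Box Models: The Optimal Number of Trusted Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auditing a machine-learning pipeline often means checking many evaluations of a model that the auditor can call only a few times. Known black-box protocols catch even one false answer only if two provers compete or the model has algebraic structure, such as low degree. Learned models are real-valued, non-polynomial, and available at finite precision. Whether a single prover suffices for them has remained open.

We settle this question for every model class defined by bounds on derivatives. Such a class and a target accuracy determine a *critical order* $D$ through a one-dimensional extremal problem. When $D$ is finite, certifying $K$ evaluations in high dimension with an oracle of precision $\delta$ takes $\Theta(\lceil K\delta^{2/D}\rceil)$ trusted evaluations. Our protocol, Smooth Batch Verification (SBV), comes arbitrarily close to this exponent with a prover that evaluates the model $\mathcal O(K)$ times. For log-convex derivative bounds, one trusted evaluation suffices at every accuracy exactly when the class is quasi-analytic. For analytic classes, which contain norm-bounded tanh networks of any width, that evaluation needs $\Theta(\log K\log(1/\varepsilon))$ bits at accuracy $\varepsilon$. A single ReLU neuron, in contrast, forces $\Omega(K)$ exact evaluations. We also show that one random labeled example can replace the trusted evaluation.

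## I. Introduction

Training and deploying learning systems involves many calls to a reference model, such as a reward model, an automated judge, or a simulator. These calls are often made by an untrusted party, the *prover*. A *verifier* who wants to check the work can afford only a few trusted evaluations of its own. Random spot checks detect widespread cheating, but they miss an isolated false answer, and one false answer can change the outcome of a computation.

For an arbitrary black box, interaction with one prover does not help [1]. *Debate* avoids this barrier by using two competing provers, one of whom must be honest [2], [3]. The other classical remedy is algebraic structure. Many claims about a linear map can be checked at once [4], [5]. Claims about a low-degree polynomial can be merged by restricting it to a line or curve through the inputs [6]–[8]. Chen, Kalai, and Xi [9] give single-prover protocols for AI oversight when the oracle has low degree, or when the computation tolerates a small fraction of false answers.

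Several lines of work move closer to learned models. White-box proof systems express a known network as an arithmetic circuit [10]. Approximate checkers [11] and the approximate sum-check protocol [12] tolerate numerical error, but still concern algebraically structured functions. Approximate coded computing handles general smooth functions by restricting them to a curve through the batch [13], [14], but it relies on honest workers. PAC verification [15], [16] certifies the average loss of a hypothesis rather than individual values.

These results leave a basic question unanswered: *which real-valued black-box models can a single prover certify with few trusted evaluations, and at what precision?* Replacing the model by a polynomial approximation does not answer it. Merging many claims dilutes a lie, which can fall below the approximation error. We show that this obstruction is real even for infinitely differentiable models.

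We answer the question with Smooth Batch Verification (SBV). The prover first commits to a few Taylor coefficients of the model along each input. The inputs are then merged in pairs along complex curves. Jensen's formula shows that a merge does not decrease the expected logarithm of a lie, up to a small tolerance, while the merged input grows only as the square root of the number of inputs in it. One real evaluation checks the final claim.

Our contributions are the following:

- **The optimal query complexity:** For every class defined by derivative bounds, we determine the number of trusted evaluations in high dimension up to a constant factor, whenever the critical order is finite (Theorem 3).
- **An efficient protocol:** SBV loses an arbitrarily small amount in the exponent. It uses $\mathcal O(K)$ prover evaluations and applies to adaptively chosen inputs (Theorems 1 and 3).
- **A smoothness dichotomy:** Quasi-analyticity separates one trusted evaluation from linearly many (Corollary 1).
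- **Verification without queries:** One random labeled example can certify a worst-case batch (Theorem 4).

Section II defines the problem and Section III collects the tools. Sections IV and V treat the chosen-query and random-example settings. Section VI proves the main results and Section VII concludes. The Appendix proves the auxiliary lemmas.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $\partial_{\mathbf u}$ for the derivative in direction $\mathbf u$. For a polynomial $T$, $T_j$ is its homogeneous part of degree $j$, and $\|T\|_1$ is the sum of the moduli of its coefficients. The imaginary unit is $\mathrm i$. Logarithms are natural unless a base is shown. Messages consist of real numbers, and arithmetic has unit cost.

## II. Problem Formulation

Fix positive numbers $M=(M_j)_{j\ge0}$. The model belongs to
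$$\mathcal F_M^d=\{f\in C^\infty(\mathbb B):\ |\partial_{\mathbf u}^jf(\mathbf x)|\le M_j\ \text{ for all } j\ge0,\ \mathbf x\in\mathbb B,\ \|\mathbf u\|=1\}.$$
An oracle of *precision* $\delta$ answers a query $\mathbf x\in\mathbb B$ with a number within $\delta$ of $f(\mathbf x)$. Its errors may be adversarial. The verifier and the honest prover access $f$ only through such oracles. A dishonest prover may know $f$ and has unlimited computing power.

Both parties receive a batch $\mathbf x_1,\dots,\mathbf x_K\in\mathbb B$. After interacting with the prover, the verifier either rejects, or accepts and outputs $\widehat y_1,\dots,\widehat y_K$.

**Definition 1.** A protocol is *$\varepsilon$-reliable* if the following hold for every model in the class, every batch, and all oracles of precision $\delta$.

1. *Completeness:* the honest prover is accepted with probability at least $3/4$.
2. *Soundness:* for every prover, the probability of accepting with $\max_k|\widehat y_k-f(\mathbf x_k)|\ge\varepsilon$ is at most $1/4$.

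We study two kinds of trusted access.

1. **Chosen-Query Setting** (Section IV): The verifier chooses its queries. We write $Q(K,d,\delta)$ for the least worst-case number of verifier queries in an $\varepsilon$-reliable protocol.
2. **Random-Example Setting** (Section V): The verifier has no oracle. It holds one random labeled example, hidden from the prover.

**Remark 1 (The prover is needed).** Let $d\ge K$ and $\varepsilon\le c:=\min\{M_0,M_1/2,M_2/2\}$. The class contains the $2^K$ functions $c\sum_{k\le K}\pm\langle\mathbf e_k,\mathbf x\rangle^2$, and their values on the standard basis determine the signs. An oracle that rounds to multiples of $\delta\le1/2$ has $\mathcal O(1/\delta)$ possible answers. An unaided verifier therefore needs $\Omega(K/\log(1/\delta))$ queries.

## III. Preliminaries

Let $\mathcal U=\mathcal F_M^1$. This set is convex and symmetric. By the Arzelà–Ascoli theorem, it is compact in $C^\infty[-1,1]$. If $f\in\mathcal F_M^d$ and $\mathbf x\in\mathbb B$, then $t\mapsto f(t\mathbf x)$ lies in $\mathcal U$. Conversely, if $h\in\mathcal U$ and $\|\mathbf u\|=1$, then $h(\langle\mathbf u,\cdot\rangle)\in\mathcal F_M^d$.

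**Definition 2 (Critical order).** Let
$$\varepsilon_n=\max\{h(1):\ h\in\mathcal U,\ h^{(j)}(0)=0\text{ for all }j<n\},\qquad D=\sup\{n:\ \varepsilon_n\ge\varepsilon\}.$$

Thus $D$ measures how flat a function can be at the origin while still reaching $\varepsilon$. We assume $0<\varepsilon\le\varepsilon_1$, so that $D\ge1$.

Define $P_j(\mathbf x)=\frac1{j!}\frac{d^j}{dt^j}f(t\mathbf x)\big|_{t=0}$. This is a homogeneous polynomial of degree $j$. It extends to $\mathbb C^d$ whether or not $f$ is analytic.

We use two classical results.

**Proposition 1 (Denjoy–Carleman [17, Sec. 1.3]).** Suppose $M$ is log-convex, that is, $M_j^2\le M_{j-1}M_{j+1}$. If $\sum_jM_{j-1}/M_j=\infty$, then every $h\in\mathcal U$ whose derivatives of all orders $j\ge0$ vanish at $0$ is identically zero. Otherwise, there is a nonzero compactly supported $h\in C^\infty(\mathbb R)$ with $|h^{(j)}|\le M_j$ for all $j$.

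**Proposition 2 (Sublevel estimate [18]).** If $j\ge1$ and a smooth real function $\varphi$ satisfies $|\varphi^{(j)}|\ge b>0$ on an interval, then the subset on which $|\varphi|\le a$ has length at most $C_j(a/b)^{1/j}$. The constant $C_j$ depends only on $j$.

**Example 1 (Analytic classes).** For $r\in(0,1]$, the *analytic class of radius $r$* has $M_j=j!\,r^{-j}$. Consider a network of $L$ tanh layers whose last layer has one unit. Its weight matrices have operator norm at most $W\ge1$, and its widths and biases are arbitrary.

On the strip $|\operatorname{Im}\zeta|\le\pi/4$, we have $|\tanh\zeta|\le1$ and $|\tanh'\zeta|\le2$. By induction on the layers, a complex input perturbation of norm at most $r=(2W)^{-L}$ moves every preactivation vector by at most $1/2$. Cauchy's estimate then places the network in the analytic class of radius $r$.

## IV. Chosen-Query Setting

### A. Protocol Design

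#### 1) Decoder Design

The decoder recovers $f(\mathbf x)$ from finitely many Taylor coefficients. The following is a form of Smolyak's lemma on optimal linear recovery [19].

**Lemma 1.** If $\varepsilon'>\varepsilon_{n+1}$, there are real numbers $\lambda_0,\dots,\lambda_n$ such that
$$\max_{h\in\mathcal U}\Big|h(1)-\sum_{j=0}^n\lambda_j\frac{h^{(j)}(0)}{j!}\Big|<\varepsilon'.$$

Consequently, for every integer $n\ge D$, there are $\lambda$ and $\Delta>0$, depending only on $(M,\varepsilon,n)$, such that for all $f\in\mathcal F_M^d$ and $\mathbf x\in\mathbb B$,
$$\max_{j\le n}|c_j-P_j(\mathbf x)|<\Delta\quad\Longrightarrow\quad\Big|\sum_{j=0}^n\lambda_jc_j-f(\mathbf x)\Big|<\varepsilon.\tag{1}$$
We call $\lambda$ a *decoder of order $n$ and margin $\Delta$*.

#### 2) Encoder Design

Split the batch into groups of size $G=2^H$, padding with zero vectors. The inputs of a group form level $0$ of a binary tree. Given unit complex numbers $\omega_1,\dots,\omega_H$, siblings $\mathbf z,\mathbf z'$ at level $l-1$ have parent $\mathbf z+\omega_l\mathbf z'$. Along this curve,
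$$P_j(\mathbf z+w\mathbf z')\ \text{ has constant coefficient }P_j(\mathbf z)\text{ and }w^j\text{-coefficient }P_j(\mathbf z').\tag{2}$$
This identity also underlies folding schemes over finite fields [20]. Challenges on the unit circle are used for approximate sum-check in [12].

Let $N_l$ be the sum of the squared norms at level $l$. For independent uniform phases, $(N_l)$ is a nonnegative martingale with $N_0\le G$. Doob's maximal inequality gives
$$\Pr(\mathcal E)\ge\tfrac12,\qquad\text{where }\ \mathcal E=\{\max_lN_l\le2G\}.\tag{3}$$

#### 3) The SBV Scheme

Fix a decoder of order $n\ge1$, an integer $J\ge n$, and a radius $\rho\in(0,1]$. Set
$$\kappa=\frac{\rho}{3\sqrt G},\qquad A=2(2e)^{4J},\qquad\tau=2A\delta\kappa^{-n}.$$

**Algorithm 1: Smooth Batch Verification.** Each tree node carries claims $c_0,\dots,c_n$ about the values of $P_0,\dots,P_n$ at that node.

1. *Commitment.* The prover sends real claims for every leaf. The verifier sets $\widehat y_k=\sum_j\lambda_jc_j(\mathbf x_k)$.
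2. *Folding.* Independently for each group, the verifier privately draws uniform phases conditioned on $\mathcal E$. For $l=1,\dots,H$:
   - For all siblings $\mathbf z,\mathbf z'$ at level $l-1$ and all $j\le n$, the prover sends a complex polynomial $p_j$ of degree at most $j$.
   - The verifier checks that its constant coefficient is within $\tau$ of $c_j(\mathbf z)$ and that its $w^j$-coefficient is within $\tau$ of $c_j(\mathbf z')$.
   - The verifier reveals $\omega_l$ and gives the parent the claims $p_j(\omega_l)$.
3. *Audit.* For each root $\mathbf z$:
   - The prover sends a real bivariate polynomial $\widetilde T$ of degree at most $J$.
   - The verifier checks that $|\kappa^{-j}\widetilde T_j(1,\mathrm i)-c_j(\mathbf z)|\le\tau$ for all $j\le n$.
   - The verifier draws $\mathbf s$ uniformly from $[-1,1]^2$ and queries $\kappa(s_1\operatorname{Re}\mathbf z+s_2\operatorname{Im}\mathbf z)$. It checks that the answer is within $(A+2)\delta$ of $\widetilde T(\mathbf s)$.

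The verifier accepts if every check passes.

**Theorem 1 (Non-asymptotic guarantee).** Suppose that
$$\frac{M_{J+1}\,\rho^{J+1}}{(J+1)!}\ \le\ \delta\ \le\ \Delta\,e^{-240J-7n\sqrt H}\Big(\frac\rho{\sqrt G}\Big)^n.\tag{4}$$
Then SBV always accepts the honest prover and has soundness error at most $1/8$. The verifier makes $\lceil K/G\rceil$ queries, and the honest prover makes at most $2(J+1)^4(K+G)$.

**Remark 2 (Adaptive computations).** The proof allows the batch to be chosen in any way before folding begins. The verifier can therefore run an algorithm that calls $f$ adaptively, answer each call with the prover's commitment, and fold at the end. The probability of accepting a run in which any call has error at least $\varepsilon$ is at most $1/8$. Repeating Steps 2 and 3 reduces this probability geometrically. Vector-valued models need no additional queries, since all output coordinates can share the same coins.

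### B. Computational Analysis

For fixed $J$ and $G\le2K$, each party uses $\mathcal O(Kd)$ arithmetic operations. The verifier's bound holds in expectation, since sampling under $\mathcal E$ takes at most two attempts on average. The prover sends $\mathcal O(K)$ numbers in $H+2$ messages. None of these costs depends on the size of the model.

Unlike debate [3], SBV needs no honest competitor. Unlike [9], it needs neither a polynomial oracle nor a computation that tolerates false answers. Those works also reduce the verifier's running time, whereas our verifier reads the whole batch. The resource that we minimize is trusted access to $f$.

### C. Converse

**Theorem 2 (Non-asymptotic lower bound).** Let $t\in(0,1]$ and $\delta\ge0$. Suppose $h:[-1,1]\to\mathbb R$ satisfies $h(1)\ge\varepsilon$ and $|h|\le\delta$ on $[-t,t]$. Consider any class containing $0$ and $\pm h(\langle\mathbf u,\cdot\rangle)$ for all unit vectors $\mathbf u$. If $d\ge\min\{K,\,11t^{-2}\log(2K)\}$, then every $\varepsilon$-reliable protocol needs at least $Kt^2/16$ verifier queries.

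The cheating prover in the proof only simulates the honest one, so restricting its computing power does not avoid the bound. Taking $h(s)=\max\{0,s-\frac12\}$ and $\varepsilon\le\frac12$ shows that a single ReLU neuron forces $K/64$ exact queries once $d\ge44\log(2K)$.

### D. Asymptotic Analysis

**Theorem 3 (Optimal number of trusted evaluations).** Suppose $D<\infty$. There are $c,C>0$, depending only on $(M,\varepsilon)$, such that the following hold for all $K$, $d$, and $0<\delta\le c$.

1. $Q(K,d,\delta)\ge cK\delta^{2/D}$ whenever $d\ge\min\{K,\,C\delta^{-2/D}\log(2K)\}$.
2. $Q(K,d,\delta)\le\lceil CK\delta^{2/D}\rceil$. If $\delta\le c\,d^{-D/2}$, one query suffices for every $K$.
3. For each $\eta\in(0,2/D)$ and all $\delta\le\delta_0(M,\varepsilon,\eta)$, SBV is $\varepsilon$-reliable with at most $\lceil K\delta^{2/D-\eta}\rceil$ verifier queries and $\mathcal O_{M,\varepsilon,\eta}(K)$ prover queries.

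In particular, for $d\ge K$ and large $K$, the precision threshold for a single query is $\Theta(K^{-D/2})$. Part 2 places no efficiency requirement on the prover. Part 3 shows that a linear-cost prover loses at most a factor $\delta^{-\eta}$ against Part 1.

**Corollary 1 (Dichotomy).** Let $M$ be log-convex.

- If $\sum_jM_{j-1}/M_j=\infty$, then for every fixed $\varepsilon$, one query of precision $1/\mathrm{poly}(K)$ suffices in every dimension, with $\mathcal O(K)$ prover queries.
- Otherwise, for all small enough $\varepsilon$, we have $Q(K,d,0)\ge K/64$ whenever $d\ge44\log(2K)$.

For analytic classes, the bounds are also uniform in the accuracy.

**Corollary 2 (Analytic models).** Consider the analytic class of radius $r$. Let $\varepsilon\le1/2$, $q\ge1$, and $d\ge K\ge32q$. The number of bits $\log_2(1/\delta)$ necessary and sufficient for verification with $q$ queries is
$$\Theta_r\big(\log(1/\varepsilon)\,\log(K/q)\big).$$
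SBV attains it, in every dimension, with $\mathcal O_r(K\log^4(1/\varepsilon))$ prover queries.

## V. Random-Example Setting

Now let the batch be any fixed set of $K$ points in $\frac14\mathbb B$. The verifier holds one private pair $(\mathbf X,Y)$, where $\mathbf X$ is uniform on $\frac14\mathbb B$ and $|Y-f(\mathbf X)|\le\delta$. The honest prover keeps its oracle.

Hiding a labeled example among requests to the prover is a technique from PAC verification [15]. Here the verifier moves the center of the Taylor expansion so that the audit falls exactly on $\mathbf X$. The displacement is small, so announcing the center reveals little about the verifier's coins.

**Theorem 4 (One labeled example).**

1. If (4) holds with $G\ge K$ and $\rho\le1/(32d)$, an $\varepsilon$-reliable protocol exists. In particular, for $D<\infty$ and $\eta>0$, precision $\delta\le c(M,\varepsilon,\eta)\,(d^2K)^{-D/2-\eta}$ suffices, with $\mathcal O(K)$ prover queries.
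2. If some $h\in\mathcal U$ has $h(1/4)\ge\varepsilon$ and $|h|\le\delta$ on $[-d^{-1/2},d^{-1/2}]$, no $\varepsilon$-reliable protocol exists, even for $K=1$.

**Corollary 3.** For the analytic class of radius $r$, with $\varepsilon\le1/8$ and $d\ge\max\{K,2\}$, a label with $\Theta_r(\log(1/\varepsilon)\log d)$ accurate bits is necessary and sufficient.

## VI. Proofs of the Main Results

### A. Proof of Theorem 1

We use three facts about polynomials, proved in the Appendix.

**Lemma 2.** There is a grid of $(J+1)^4$ points in $[-1,1]^4$ with the following property. Given the values on this grid of a real polynomial $T$ of degree at most $J$, each with error at most $2\delta$, a fixed linear map returns a polynomial $\widetilde T$ of degree at most $J$ with $\|\widetilde T-T\|_1\le A\delta$.

**Lemma 3.** Let $R(w)=\sum_{m=0}^ja_mw^m$ be nonzero, and let $\omega$ be uniform on the unit circle. The Mahler measure $\mathfrak m(R)=\exp\mathbb E\log|R(\omega)|$ is at least $\max\{|a_0|,|a_j|\}$. The variable $\log(|R(\omega)|/\mathfrak m(R))$ has mean zero and variance at most $j^2$.

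**Lemma 4.** If $F$ is a nonzero bivariate polynomial of degree at most $J$ and $\mathbf s$ is uniform on $[-1,1]^2$, then
$$\Pr\big(|F(\mathbf s)|\le e^{-224J}\|F\|_1\big)\le1/32.$$

*Completeness.* Let $\mathbf v_1,\dots,\mathbf v_4\in\mathbb R^d$ satisfy $\sum_m\|\mathbf v_m\|^2\le2G$. For $\mathbf s\in[-1,1]^4$, the point $\kappa\sum_ms_m\mathbf v_m$ has norm at most $2\kappa\sqrt{2G}\le\rho$. Taylor's theorem and (4) give
$$\Big|f\Big(\kappa\sum_ms_m\mathbf v_m\Big)-T(\mathbf s)\Big|\le\delta,\qquad T(\mathbf s):=\sum_{j=0}^J\kappa^jP_j\Big(\sum_ms_m\mathbf v_m\Big).\tag{5}$$
By Lemma 2, $(J+1)^4$ queries yield a *local fit* $\widetilde T$ with $\|\widetilde T-T\|_1\le A\delta$. The honest prover uses local fits as follows.

| Step | Directions $(\mathbf v_1,\dots,\mathbf v_4)$ | Message |
|---|---|---|
| Commitment | $(\mathbf x_k,\mathbf 0,\mathbf 0,\mathbf 0)$ | $c_j=\kappa^{-j}\widetilde T_j(1,0,0,0)$ |
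| Folding | $(\operatorname{Re}\mathbf z,\operatorname{Im}\mathbf z,\operatorname{Re}\mathbf z',\operatorname{Im}\mathbf z')$ | $p_j(w)=\kappa^{-j}\widetilde T_j(1,\mathrm i,w,\mathrm iw)$ |
| Audit | $(\operatorname{Re}\mathbf z,\operatorname{Im}\mathbf z,\mathbf 0,\mathbf 0)$ | $\widetilde T(s_1,s_2,0,0)$ |

The event $\mathcal E$ guarantees the norm condition in each case. Since $\kappa\le1$,
$$\|p_j(w)-P_j(\mathbf z+w\mathbf z')\|_1\le A\delta\kappa^{-n}=\tau/2.$$
The same bound holds for the errors in the leaf claims and in $\kappa^{-j}\widetilde T_j(1,\mathrm i)$ at the root. Thus every claim is within $\tau/2$ of its true value, and (2) shows that all consistency checks pass. The final discrepancy is at most $\delta+\delta+A\delta$, so the audit passes. Each group uses $2G$ local fits, which gives the query count.

*Soundness.* Condition on the batch and the commitment, and suppose that some $\widehat y_k$ has error at least $\varepsilon$. By (1), there is $j\le n$ with $|c_j(\mathbf x_k)-P_j(\mathbf x_k)|\ge\Delta$. Fix $k$ and $j$.

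Consider the experiment in which the phases of this group are independent and uniform, and the interaction continues after failed checks. Let $\mathcal A$ be the event that $\mathcal E$ holds and all checks of the group pass. By (3), it suffices to prove $\Pr(\mathcal A)\le1/16$.

Put $\Lambda=6n\sqrt H$. Since $4A\le e^{9J}$, $3^n\le e^{2J}$, and $H+1\le e^{\sqrt H}$, condition (4) implies
$$4A(H+1)\delta\le e^{-224J}\kappa^n\Delta e^{-\Lambda}.\tag{6}$$

Let $\gamma_l$ be the absolute error of the degree-$j$ claim at the level-$l$ ancestor of $\mathbf x_k$, so that $\gamma_0\ge\Delta$. Let $R_l(w)=p_j(w)-P_j(\mathbf z+w\mathbf z')$ be the error polynomial of the merge that creates this ancestor. It is fixed before $\omega_l$ is revealed, and $\gamma_l=|R_l(\omega_l)|$. Define
$$Z_l=\log\frac{\gamma_l}{\mathfrak m(R_l)},\qquad S_l=Z_1+\dots+Z_l,$$
with $Z_l=0$ and $\mathfrak m(R_l)=0$ when $R_l=0$.

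By Lemma 3, $(S_l)$ is a martingale with $\mathbb ES_H^2\le n^2H$. Kolmogorov's maximal inequality shows that $\min_lS_l\ge-\Lambda$ except with probability at most $1/36$.

Suppose that this bound holds and that the consistency checks pass. By (2), an end coefficient of $R_l$ has modulus at least $\gamma_{l-1}-\tau$. Lemma 3 then gives
$$\gamma_le^{-S_l}=\mathfrak m(R_l)\,e^{-S_{l-1}}\ge\gamma_{l-1}e^{-S_{l-1}}-\tau e^\Lambda.$$
Summing over $l$ yields $\gamma_He^{-S_H}\ge\Delta-H\tau e^\Lambda$, and hence $\gamma_H\ge\Delta e^{-\Lambda}-H\tau$.

Let $T$ be the bivariate polynomial in (5) for the root directions, and put $F=\widetilde T-T$. Since $\kappa^{-j}T_j(1,\mathrm i)=P_j(\mathbf z)$, the consistency check at the root and (6) imply
$$\|F\|_1\ge|F_j(1,\mathrm i)|\ge\kappa^j\big(\Delta e^{-\Lambda}-(H+1)\tau\big)\ge\tfrac12\kappa^n\Delta e^{-\Lambda}.$$
The point $\mathbf s$ is independent of the preceding transcript. By Lemma 4 and (6), except with probability $1/32$,
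$$|F(\mathbf s)|>2A\delta\ge(A+4)\delta.$$
On $\mathcal E$, the oracle answer is within $2\delta$ of $T(\mathbf s)$ by (5), so the audit fails. Therefore $\Pr(\mathcal A)\le1/36+1/32<1/16$. ∎

### B. Proof of Theorem 2

**Lemma 5.** Under the dimension condition of Theorem 2, there are unit vectors $\mathbf x_1,\dots,\mathbf x_K$ such that each $\mathbf x\in\mathbb B$ satisfies $|\langle\mathbf x,\mathbf x_k\rangle|>t$ for at most $4/t^2$ indices $k$.

Use this batch, and suppose the verifier makes at most $q<Kt^2/16$ queries. Run the protocol with $f=0$, exact oracles, and the honest prover. Let $\mathcal V_k$ be the event that some verifier query $\mathbf x$ has $|\langle\mathbf x,\mathbf x_k\rangle|>t$. Then $\sum_k\Pr(\mathcal V_k)\le4q/t^2$, so $\Pr(\mathcal V_k)<1/4$ for some $k$.

By completeness, the verifier accepts outside $\mathcal V_k$ with probability greater than $1/2$. Hence there is a sign $\sigma$ such that, with probability greater than $1/4$, it accepts outside $\mathcal V_k$ and outputs $\sigma\widehat y_k\le0$.

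Now take $f=\sigma h(\langle\mathbf x_k,\cdot\rangle)$. Let the oracle answer $0$ when $|\langle\mathbf x,\mathbf x_k\rangle|\le t$, and answer exactly otherwise. This oracle has precision $\delta$. Let the prover simulate the honest prover for the zero function. With the same coins, the two executions agree unless $\mathcal V_k$ occurs. Thus, with probability greater than $1/4$, the verifier accepts with $\sigma\widehat y_k\le0$ although $\sigma f(\mathbf x_k)\ge\varepsilon$. This contradicts soundness. ∎

### C. Proof of Theorem 3

*Part 1.* Let $h$ attain $\varepsilon_D$. Then $h(1)\ge\varepsilon$ and $|h(s)|\le M_D|s|^D/D!$. Apply Theorem 2 with $t=(D!\,\delta/M_D)^{1/D}$, which is at most $1$ for small $\delta$.

*Part 2.* We show that there is $c_0>0$ such that, if $\delta\le c_0g^{-D/2}$, one query certifies any batch in a $g$-dimensional subspace, with perfect completeness. Taking $g=d$ gives the second assertion. Splitting the batch into groups of size $\lfloor(c_0/\delta)^{2/D}\rfloor$ gives the first.

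Identify the subspace with $\mathbb R^g$, and fix a decoder of order $D$ and margin $\Delta$. The class $\mathcal F_M^g$ is bounded and $M_1$-Lipschitz, so it contains a finite $\delta$-net in the uniform norm. The honest prover queries $f$ on a finite $(\delta/M_1)$-net of the ball. It then names a member $\widetilde f$ of the function net that is within $2\delta$ of all the answers. Such a member exists, and any such member satisfies $\|\widetilde f-f\|_\infty\le5\delta$.

By polarization, mixed derivatives of order at most $D+1$ in unit directions are bounded throughout the class, independently of $g$. Hence there is $\rho=\rho(M,\varepsilon)\in(0,1]$ such that every difference $\varphi$ of two class members satisfies
$$|\partial_{\mathbf u}^j\varphi(\mathbf x)-\partial_{\mathbf u}^j\varphi(\mathbf 0)|\le\Delta/2\qquad(j\le D,\ \|\mathbf u\|=1,\ \|\mathbf x\|\le\rho).$$

The verifier computes $\widehat y_k$ by applying the decoder to the Taylor coefficients of $\widetilde f$. It draws $\mathbf z\sim\mathcal N(\mathbf 0,\frac{\rho^2}{2g}I)$ conditioned on $\|\mathbf z\|\le\rho$, an event of probability at least $1/2$. It accepts if the oracle answer at $\mathbf z$ is within $6\delta$ of $\widetilde f(\mathbf z)$. The honest prover always passes.

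Suppose some output has error at least $\varepsilon$, and put $\varphi=\widetilde f-f$. By (1) and homogeneity, $|\partial_{\mathbf u}^j\varphi(\mathbf 0)|\ge\Delta$ for some $j\le D$ and unit vector $\mathbf u$. Thus $|\partial_{\mathbf u}^j\varphi|\ge\Delta/2$ on the ball of radius $\rho$.

Acceptance requires $|\varphi(\mathbf z)|\le7\delta$. For $j=0$, this is impossible when $c_0<\Delta/14$. For $j\ge1$, apply Proposition 2 on every chord parallel to $\mathbf u$. Before conditioning, $\langle\mathbf z,\mathbf u\rangle$ is independent of the orthogonal component and has density at most $\sqrt g/\rho$. The acceptance probability is therefore at most
$$\frac{2\sqrt g}\rho\,C_j\Big(\frac{14\delta}\Delta\Big)^{1/j}=\mathcal O\big(\sqrt g\,\delta^{1/D}\big),$$
which is below $1/4$ for small $c_0$.

*Part 3.* Take $n=D$, and fix $J\ge D$ with $2/(J+1)<\eta$. Set
$$\rho=\rho_0:=\big(\delta\,(J+1)!/M_{J+1}\big)^{1/(J+1)},\tag{7}$$
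which is at most $1$ for small $\delta$. The left inequality in (4) holds. The right one becomes
$$G\,e^{14\sqrt H}\le c'\,\delta^{-2/D+2/(J+1)}$$
for a constant $c'>0$. Let $G$ be the least power of two that is at least $\min\{K,\delta^{-2/D+\eta}\}$. Then $G\le2\delta^{-2/D+\eta}$ and $e^{14\sqrt H}\le\delta^{-o(1)}$ uniformly in $K$, so the inequality holds for small $\delta$. Theorem 1 gives both query counts. ∎

### D. Proof of Corollary 1

Suppose the series diverges. If $D=\infty$, the maximizers in Definition 2 have a subsequential limit $h\in\mathcal U$ with $h(1)\ge\varepsilon$ and all derivatives zero at $0$. This contradicts Proposition 1. Hence $D<\infty$, and Part 3 of Theorem 3 applies.

Suppose the series converges, and take $h$ from Proposition 1. Choose a point where $h\ne0$ within distance $1/2$ of the left end of its support. Translate this point to $1$, and change the sign of $h$ if necessary. Then $h(1)>0$ and $h=0$ on $[-\frac12,\frac12]$. For $\varepsilon\le h(1)$, apply Theorem 2 with $t=1/2$ and $\delta=0$. ∎

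### E. Proof of Corollary 2

The functions $h_m(s)=(s/2)^m$ belong to $\mathcal U$, since $|h_m^{(j)}|\le j!\binom mj2^{-m}\le j!$.

*Lower bound.* Take $m=\lfloor\log_2(1/\varepsilon)\rfloor$ and $t=\min\{1,\delta^{1/m}\}$ in Theorem 2. Since $K\ge32q$, we must have $t<1$. Therefore $\log(1/\delta)\ge\frac m2\log\frac K{16q}$.

*Upper bound.* By its Taylor expansions, each $h\in\mathcal U$ extends holomorphically to the complex $(r/2)$-neighborhood of $[-1,1]$, where $|h|\le2$. Let $\phi$ map this convex domain conformally onto the unit disk, with $\phi(0)=0$. Schwarz's lemma gives $\varepsilon_n\le2|\phi(1)|^n$. Hence $\varepsilon_{n+1}<\varepsilon/2$ for some $1\le n=\mathcal O_r(\log(1/\varepsilon))$.

Apply Lemma 1 with $\varepsilon'=\varepsilon/2$. Testing on $h_j$ gives $|\lambda_j|\le1+2^j$, so (1) holds with $\Delta=\varepsilon2^{-n-3}$. Take $J=2n-1$ and $\rho=r\delta^{1/(2n)}$, and let $G$ be the least power of two that is at least $K/q$. Then (4) reduces to
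$$\delta^{1/2}\le\Delta\,e^{-240J-7n\sqrt H}\,r^nG^{-n/2}.$$
This holds for some $\delta$ with $\log(1/\delta)=\mathcal O_r(\log(1/\varepsilon)\log(K/q))$. Theorem 1 completes the proof. ∎

### F. Proof of Theorem 4 and Corollary 3

*Part 1.* We first describe an ideal protocol that makes one query. The verifier announces a uniform point $\mathbf a\in\frac14\mathbb B$. The parties then run SBV with one group, on the function $\mathbf y\mapsto f(\mathbf a+\mathbf y/2)$ and the inputs $2(\mathbf x_k-\mathbf a)$. This function lies in $\mathcal F_M^d$, and these inputs lie in $\mathbb B$.

We make the coins independent of $\mathbf a$. Every tree node has the form $\mathbf z=2(\mathbf u-\sigma\mathbf a)$, where $(\mathbf u,\sigma)$ is obtained by folding the vectors $(\mathbf x_k,1)$. Moreover,
$$\|\mathbf z\|^2\le8\big(\|\mathbf u\|^2+|\sigma|^2/16\big).$$
The right side is the squared norm of the corresponding node for the inputs $\sqrt8\,(\mathbf x_k,\frac14)$, which have norm at most $1$. We condition the phases on the event (3) for these auxiliary inputs. That event has probability at least $1/2$ and implies $\mathcal E$ for every $\mathbf a$. The proof of Theorem 1 uses no other property of the conditioning.

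Draw all coins $\xi=(\omega_1,\dots,\omega_H,\mathbf s)$ privately in advance. With $(\mathbf u,\sigma)$ taken at the root, put
$$\mathbf u_*=s_1\operatorname{Re}\mathbf u+s_2\operatorname{Im}\mathbf u,\qquad\sigma_*=s_1\operatorname{Re}\sigma+s_2\operatorname{Im}\sigma.$$
The audit evaluates $f$ at
$$\Phi_\xi(\mathbf a)=(1-\kappa\sigma_*)\,\mathbf a+\kappa\mathbf u_*.$$
The conditioning gives $\|\mathbf u\|\le\sqrt G/2$ and $|\sigma|\le2\sqrt G$. Hence $\kappa\|\mathbf u_*\|\le\rho/4$ and $\kappa|\sigma_*|\le\rho$.

Thus $\Phi_\xi$ is an affine bijection. It maps $\frac14\mathbb B$ to a ball that contains $\frac{1-2\rho}4\mathbb B$ and lies in $\frac{1+2\rho}4\mathbb B$. For every $\xi$, the total variation distance between $\Phi_\xi(\mathbf a)$ and $\mathbf X$ is therefore at most
$$1-\Big(\frac{1-2\rho}{1+2\rho}\Big)^d\le4d\rho\le\frac18.$$

In the actual protocol, the verifier draws $\xi$ and sets $\mathbf a=\Phi_\xi^{-1}(\mathbf X)$. It rejects if $\|\mathbf a\|>1/4$. Otherwise it follows the ideal protocol and uses $Y$ as the oracle answer. The law of $(\xi,\mathbf a)$ is within total variation $1/8$ of its ideal law, and $Y$ is a valid answer at $\Phi_\xi(\mathbf a)=\mathbf X$. Completeness is therefore at least $7/8$, and the soundness error is at most $1/8+1/8$.

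For the stated precision, take $n=D$, $K\le G<2K$, and $\rho=\rho_0/(32d)$, with $\rho_0$ from (7). Condition (4) becomes
$$\delta^{1-D/(J+1)}\le c'e^{-7D\sqrt H}(d^2G)^{-D/2}.$$
Choose $J$ so that $(D/2+\eta)(1-D/(J+1))>D/2$. The inequality then holds when $c(M,\varepsilon,\eta)$ is small enough.

*Part 2.* Take $\mathbf x_1=\mathbf u/4$ for a unit vector $\mathbf u$. Since $\mathbb E\langle\mathbf u,\mathbf X\rangle^2\le1/(16d)$, the event $\mathcal V=\{|\langle\mathbf u,\mathbf X\rangle|>d^{-1/2}\}$ has probability at most $1/16$. Outside $\mathcal V$, the label $0$ is valid for the zero function and for both functions $\pm h(\langle\mathbf u,\cdot\rangle)$. The last two paragraphs of the proof of Theorem 2 now apply with $\mathcal V$ in place of $\mathcal V_k$.

*Corollary 3.* For the upper bound, use $n$, $J$, and $\Delta$ from the proof of Corollary 2, with $\rho=r\delta^{1/(2n)}/(32d)$ and $K\le G<2K$. Then (4) holds with $\log(1/\delta)=\mathcal O_r(\log(1/\varepsilon)\log d)$. For the lower bound, Part 2 with $h_m$ and $m=\lfloor\log_8(1/\varepsilon)\rfloor$ forces $\delta<d^{-m/2}$. ∎

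## VII. Conclusion and Future Directions

The cost of certifying a smooth black-box model with one prover is governed by how flat a function in its class can be. A finite critical order $D$ gives the law $\Theta(\lceil K\delta^{2/D}\rceil)$ in high dimension, and a prover of linear cost nearly attains it. The savings require precise evaluations, and our constants grow quickly as the radius of analyticity shrinks. Three questions remain open.

- **Low Dimension:** When $d\ll K$, precision of order $d^{-D/2}$ permits one query. We do not know whether a prover with $\mathcal O(K)$ queries can attain this.
- **Random Examples:** Corollary 3 determines the number of bits up to a constant factor. The exact precision exponent in this setting is unknown.
- **Succinctness:** SBV takes $\mathcal O(\log K)$ rounds and linear verifier time. It would be useful to reduce either while keeping the optimal exponent and a linear-cost prover.

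## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

The set
$$\mathcal S=\big\{\big((h^{(j)}(0)/j!)_{j\le n},\ h(1)\big):\ h\in\mathcal U\big\}\subset\mathbb R^{n+2}$$
is compact, convex, and symmetric, and it excludes $(\mathbf 0,\varepsilon')$. Strict separation gives $(\mathbf a,b)$ with $\langle\mathbf a,\mathbf c\rangle+by<b\varepsilon'$ for all $(\mathbf c,y)\in\mathcal S$. Since $\mathbf 0\in\mathcal S$, we have $b>0$. Set $\lambda=-\mathbf a/b$. Symmetry gives $|y-\langle\lambda,\mathbf c\rangle|<\varepsilon'$ on $\mathcal S$, and the maximum is attained by compactness. ∎

### B. Proof of Lemma 2

Use the nodes $-1+2m/J$, for $0\le m\le J$, in each coordinate. The coefficient norm of the $m$-th Lagrange polynomial is at most
$$\frac{2^J}{(2/J)^J\,m!\,(J-m)!}\le e^J\binom Jm.$$
These norms sum to at most $(2e)^J$. Tensor-product interpolation reproduces $T$, so its coefficient error is at most $2\delta(2e)^{4J}=A\delta$. Deleting monomials of total degree greater than $J$ cannot increase this error. ∎

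### C. Proof of Lemma 3

Write $R(w)=c\prod_m(w-\zeta_m)$, with at most $j$ roots. Jensen's formula gives $\mathfrak m(R)=|c|\prod_m\max\{1,|\zeta_m|\}$. This is at least $|R(0)|=|a_0|$. It is also at least $|a_j|$, because $a_j\in\{0,c\}$.

The variable $\log(|R(\omega)|/\mathfrak m(R))$ is a sum of at most $j$ terms. Each is distributed as $\log|1-\beta\omega|$ for some $|\beta|\le1$. The $L^2$ expansion
$$\log|1-\beta\omega|=-\sum_{m\ge1}\frac{\operatorname{Re}(\beta^m\omega^m)}m$$
shows that each term has mean zero and second moment at most $\sum_m1/(2m^2)<1$. Minkowski's inequality gives the variance bound. ∎

### D. Proof of Lemma 4

For $t$ uniform on $[-1,1]$ and any $\zeta\in\mathbb C$,
$$\mathbb E\log\frac{1+|\zeta|}{|t-\zeta|}\le3.$$
Indeed, if $|\zeta|\ge2$, the ratio is at most $3$. Otherwise, $\Pr(|t-\zeta|\le x)\le x$ bounds the expectation by $\log3+1$.

A nonzero polynomial $p=c\prod_m(t-\zeta_m)$ of degree at most $J$ satisfies $\|p\|_1\le|c|\prod_m(1+|\zeta_m|)$. Hence $\mathbb E\log|p(t)|\ge\log\|p\|_1-3J$.

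Write $F=\sum_mb_m(s_1)s_2^m$, and choose $m$ with $\|b_m\|_1\ge\|F\|_1/(J+1)$. Applying the univariate bound first in $s_2$ and then in $s_1$ gives
$$\mathbb E\log|F(\mathbf s)|\ge\mathbb E\log|b_m(s_1)|-3J\ge\log\|F\|_1-7J.$$
The variable $\log(\|F\|_1/|F(\mathbf s)|)$ is nonnegative and has mean at most $7J$. Markov's inequality completes the proof. ∎

### E. Proof of Lemma 5

If $d\ge K$, take orthonormal vectors and apply Bessel's inequality. Otherwise, let $m=\lceil4/t^2\rceil\le5/t^2$. The claim is trivial if $m>K$.

Draw the $\mathbf x_k$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. A fixed signed sum of $m$ of them has squared norm $\frac md\sum_{l\le d}V_l^2$, where the $V_l$ are independent normalized Rademacher sums. Their even moments are at most those of a standard Gaussian, so $\mathbb Ee^{V_l^2/4}\le\sqrt2$. The squared norm is therefore at least $4m$ with probability at most $e^{-d}2^{d/2}\le e^{-d/2}$.

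There are at most $(2K)^m$ signed sums, and $d>2m\log(2K)$. Hence some choice of vectors makes every such sum shorter than $2\sqrt m$. If a point $\mathbf x\in\mathbb B$ had $|\langle\mathbf x,\mathbf x_k\rangle|>t$ for $m$ indices, the matching signed sum would have norm greater than $mt\ge2\sqrt m$, a contradiction. So there are at most $m-1<4/t^2$ such indices. ∎
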